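# A Short Proof of the Second-Order Sufficient Condition for Vector Optimization Problems on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bakhtin and Gorokhovik obtained a second-order sufficient condition of local strong $\prec$-minimality for a mapping from a metric space to a finite-dimensional space ordered by an asymmetric convex cone with nonempty interior, the mapping being continuous at the point considered. We give a shorter proof under the same hypotheses. The increments of the mapping are split exactly along their limit direction, after which one linear inequality finishes the argument. Neither a scalar product nor differentiation of the scalarizing function is needed. The same inequality gives a short proof of their sufficient condition for a twice Fréchet differentiable mapping on a second-order regular subset of a finite-dimensional space.

**Keywords:** vector optimization, metric spaces, derivative vectors, second-order sufficient conditions.

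## 1. INTRODUCTION

This note concerns the optimality conditions established in [1] for the following problem.

Consider a mapping $F:Q\to Y$, where $Q$ is a metric space and $Y$ is a real Banach space. The order on $Y$ is given by a convex cone $P$ with $\mathrm{int}P\ne\varnothing$ and $P\cap(-P)=\varnothing$: we write $y_1\prec y_2$ when $y_2-y_1\in P$. Throughout, a point $x^0\in Q$ is fixed and
$$\Delta F(x):=F(x)-F(x^0).$$

We call $x^0$ a *point of local weak $\prec$-minimum* of $F$ if $-\Delta F(x)\notin\mathrm{int}P$ for all $x$ near $x^0$. We call it a *point of local strong $\prec$-minimum* if $-\Delta F(x)\notin\mathrm{cl}P\setminus\{0\}$ for all $x$ near $x^0$. Ordinary local $\prec$-minimality, defined with $P$ itself, lies between these two properties.

Our aim is to simplify the proof of the main result of [1], the second-order sufficient condition for a finite-dimensional $Y$ and a mapping continuous at $x^0$ (Theorem 5 below). We also shorten the proof of its counterpart for smooth mappings on second-order regular sets (Theorem 6). The theorems are numbered as in [1]. Theorems 1–4 are included with their brief proofs for completeness, and no simplification is claimed for them. No result of [1] is assumed.

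The scheme of normalizing a sequence twice to obtain first- and second-order directions is not new. It is used in [1] and in the theory of second-order tangent cones developed by Penot [9], Cambini, Martein, and Vlach [3], Jiménez and Novo [7], and Gorokhovik [4]; see also [5, Proposition 2.4] and [8, Proposition 2.2]. In particular, [4] treats minimal points of subsets of ordered spaces. Testing an expansion with a functional that annihilates its leading term is also a standard device, and it occurs in the proof of Theorem 6 in [1].

The change made here is in the choice of the remainder. In [1], the second-order direction is a limit of normalized differences of unit vectors. To locate this limit, one introduces a scalar product and proves an orthogonality relation. To estimate it, one passes to the limit in difference quotients of the scalarizing function and applies the formula for the directional derivative of a convex function. We take as the remainder the component of the increment in the complement prescribed by the theorem. Every remainder then lies in the required subspace and satisfies the required inequality *before* the passage to the limit, so both of these steps disappear.

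As in [1], fix a sublinear function $\sigma:Y\to\mathbb R$ that is bounded, i.e., $|\sigma(y)|\le \mathrm{const}\,\|y\|$, and satisfies
$$-\mathrm{int}P=\{y\mid\sigma(y)<0\},\qquad -\mathrm{cl}P=\{y\mid\sigma(y)\le0\}.\tag{1}$$
A standard choice is $\sigma(y)=\inf\{t\mid y\in te-P\}$ with $e\in\mathrm{int}P$ (see [6]). Any bounded sublinear function is continuous. Put
$$\partial\sigma:=\{y^*\in Y^*\mid y^*(v)\le\sigma(v)\ \ \forall v\in Y\}$$
and, for $y$ with $\sigma(y)=0$,
$$\partial\sigma(y):=\{y^*\in\partial\sigma\mid y^*(y)=0\}.$$
By the Hahn–Banach and Banach–Alaoglu theorems, these sets are nonempty, bounded, and weak\* compact, and $\sigma(v)=\max_{y^*\in\partial\sigma}y^*(v)$. These facts justify writing maxima below; otherwise they are needed only for Theorem 4.

**Theorem 1** (scalar form of the definitions). *Local weak $\prec$-minimality of $x^0$ means that $\sigma(\Delta F(x))\ge0$ for all $x$ near $x^0$. Local strong $\prec$-minimality means that $\sigma(\Delta F(x))>0$ for all $x$ near $x^0$ with $\Delta F(x)\ne0$.*

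**Proof.** Substitute (1) into the definitions. $\square$

## 2. LOCAL APPROXIMATIONS IN NORMED SPACES

We write $S(0)$ for the set of positive real sequences tending to zero. The remaining notions of this section are used only in Theorem 6.

Let $Q$ lie in a normed space $X$. The *tangent cone* $T(x^0\,|\,Q)$ consists of the limits of sequences $(x_n-x^0)/t_n$ with $x_n\in Q$ and $(t_n)\in S(0)$. The *second-order tangent set* $Q^2(x^0,h)$ consists of the limits of sequences $(w_n)$ for which
$$x^0+t_nh+\tfrac12t_n^2w_n\in Q\quad\text{for all } n\tag{2}$$
with some $(t_n)\in S(0)$.

**Definition 1** [1, 2]. The set $Q$ is *second-order regular* at $x^0$ if $\mathrm{dist}(w_n,Q^2(x^0,h))\to0$ whenever $h\in X$, $(t_n)\in S(0)$, and $(w_n)$ satisfy (2) and $t_nw_n\to0$.

For a mapping $F:X\to Y$ twice Fréchet differentiable at $x^0$, we use Taylor's formula
$$\Delta F(x^0+k)=F'(x^0)k+\tfrac12F''(x^0)[k,k]+o(\|k\|^2).\tag{3}$$

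## 3. FIRST-ORDER CONDITIONS OF LOCAL $\prec$-MINIMALITY

We return to an arbitrary metric space $Q$.

**Definition 2** [1]. The cone $DF(x^0)$ of *derivative vectors* consists of all limits $\lim\Delta F(x_n)/t_n$, where $x_n\to x^0$ in $Q$ and $(t_n)\in S(0)$.

**Theorem 2** (first-order necessary condition). *At a point $x^0$ of local weak $\prec$-minimum,*
$$\sigma(y)\ge0\quad\text{for all } y\in DF(x^0).\tag{4}$$

**Proof.** For sequences as in Definition 2, we have $\sigma(\Delta F(x_n)/t_n)\ge0$ for large $n$. Pass to the limit. $\square$

**Theorem 3** (first-order sufficient condition). *Let $\dim Y<\infty$, and let $F$ be continuous at $x^0$. If $\sigma(y)>0$ for all nonzero $y\in DF(x^0)$, then $x^0$ is a point of local strong $\prec$-minimum.*

**Proof.** Otherwise there are $x_n\to x^0$ with $v_n:=\Delta F(x_n)\ne0$ and $\sigma(v_n)\le0$. Since $v_n\to0$, any cluster point $y$ of $v_n/\|v_n\|$ is a unit vector in $DF(x^0)$, and $\sigma(y)\le0$. This is a contradiction. $\square$

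## 4. SECOND-ORDER CONDITIONS OF LOCAL $\prec$-MINIMALITY

**Definition 3** [1]. The cone $D^2F(x^0,y)$ of *second-order derivative vectors* in a direction $y$ consists of all limits
$$\lim_{n\to\infty}\frac{\Delta F(x_n)-t_ny}{\frac12t_n\tau_n},$$
where $x_n\to x^0$ in $Q$ and $(t_n),(\tau_n)\in S(0)$.

**Theorem 4** (second-order necessary condition). *Let $x^0$ be a point of local weak $\prec$-minimum, and let $y\in DF(x^0)$ satisfy $\sigma(y)=0$. Then $\max_{y^*\in\partial\sigma(y)}y^*(z)\ge0$ for every $z\in D^2F(x^0,y)$.*

**Proof.** Write $\Delta F(x_n)=t_n(y+\frac12\tau_nz_n)$ with $z_n\to z$, as in Definition 3. For large $n$, choose $y_n^*\in\partial\sigma$ with $y_n^*(\Delta F(x_n))=\sigma(\Delta F(x_n))\ge0$. Since $y_n^*(y)\le\sigma(y)=0$, we have
$$0\le-y_n^*(y)\le\tfrac12\tau_n\,y_n^*(z_n).$$
The functionals $y_n^*$ are uniformly bounded, so $y_n^*(y)\to0$ and $\liminf y_n^*(z)\ge0$. Any weak\* cluster point $y^*$ of $(y_n^*)$ therefore belongs to $\partial\sigma(y)$ and satisfies $y^*(z)\ge0$. $\square$

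**Definition 4** [1]. A vector $y$ is a *radial derivative vector* if $\Delta F(x_n)=t_ny$ for some $x_n\to x^0$ in $Q$ and some $(t_n)\in S(0)$. These vectors form the set $RF(x^0)$.

We come to the main theorem. Its proof uses only the definitions and the compactness of the unit sphere of $Y$.

**Theorem 5** (second-order sufficient condition). *Let $\dim Y<\infty$, let $F:Q\to Y$ be continuous at $x^0$, and let (4) hold. Assume that every nonzero $y\in DF(x^0)$ with $\sigma(y)=0$ has the following two properties:*

(a) $y\notin RF(x^0)$;

(b) *for some subspace $L$ with $Y=\mathbb Ry\oplus L$,*
$$\max_{y^*\in\partial\sigma(y)}y^*(z)>0\quad\text{for all nonzero } z\in D^2F(x^0,y)\cap L.$$

*Then $x^0$ is a point of local strong $\prec$-minimum of $F$.*

**Proof.** Suppose not. Then there are $x_n\to x^0$ with $v_n:=\Delta F(x_n)\ne0$ and $\sigma(v_n)\le0$, and $v_n\to0$ by continuity. Along a subsequence, $v_n/\|v_n\|$ converges to a unit vector $y\in DF(x^0)$ with $\sigma(y)\le0$. By (4), $\sigma(y)=0$. Take $L$ from (b) and split
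$$v_n=t_ny+w_n,\qquad t_n\in\mathbb R,\quad w_n\in L.$$

The two components of the relation $v_n/\|v_n\|\to y$ are $t_n/\|v_n\|\to1$ and $w_n/\|v_n\|\to0$. Hence, after finitely many terms are dropped, $(t_n)\in S(0)$ and $w_n/t_n\to0$. By (a), $w_n=0$ for only finitely many $n$. Thus, along a further subsequence, $w_n/\|w_n\|$ converges to a unit vector $z\in L$. Definition 3 with $\tau_n:=2\|w_n\|/t_n$ shows that $z\in D^2F(x^0,y)$.

Every $y^*\in\partial\sigma(y)$ vanishes at $y$, so
$$y^*(w_n)=y^*(v_n)\le\sigma(v_n)\le0.\tag{5}$$
Therefore $y^*(z)\le0$ for all such $y^*$, contrary to (b). $\square$

The complement $L$ may depend on $y$ in any way, and a single complement suffices for each $y$. Hence the "arbitrary direct complement" of [1] is covered whether it is read as "some" or as "every".

Compactness was used twice, once to find $y$ and once to find $z$. The next example shows that in infinite dimensions the theorem can fail at either step.

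**Example.** Let $Y=\ell_2$ with the standard basis $(e_k)$, $P=\{y\mid y_1>0\}$, and $\sigma(y)=y_1$. Let $Q=\{0\}\cup\{1/k\mid k\ge3\}\subset\mathbb R$, $x^0=0$, and $F(0)=0$. Define $F$ by one of the formulas
$$F(1/k)=e_k/k\qquad\text{or}\qquad F(1/k)=e_2/k+e_k/k^2.$$
If $x_n\to0$, each fixed coordinate of $F(x_n)$ is eventually zero, except for the second coordinate in the second case. So in the first case $DF(0)=\{0\}$. In the second case, the nonzero vectors $y\in DF(0)$ are the positive multiples of $e_2$. None of them is radial, and $D^2F(0,y)\subset\mathbb Re_2$. In both cases all hypotheses of Theorem 5 hold except $\dim Y<\infty$. However, $\sigma(F(1/k))=0$ and $F(1/k)\ne0$, so $0$ is not a point of local strong $\prec$-minimum.

The estimate used in (5) also handles the regular case. It applies to all functionals in $\partial\sigma(y)$ at once, so there is no need to select maximizing functionals or to extract a convergent subsequence of them, as is done in [1]. Consequently, $Y$ may have any dimension. We state the conclusion in the quadratic growth form familiar from the scalar theory [2, 10].

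**Theorem 6** (second-order sufficient condition on a regular set). *Let $X$ be a finite-dimensional normed space, let $Q\subset X$ be second-order regular at $x^0\in Q$, and let $F:X\to Y$ be twice Fréchet differentiable at $x^0$. Assume that $\sigma(F'(x^0)h)\ge0$ for all $h\in T(x^0\,|\,Q)$ and that*
$$\inf_{w\in Q^2(x^0,h)}\ \max_{y^*\in\partial\sigma(F'(x^0)h)}y^*\big(F'(x^0)w+F''(x^0)[h,h]\big)>0\tag{6}$$
*for every nonzero $h\in T(x^0\,|\,Q)$ with $\sigma(F'(x^0)h)=0$. Then there is $c>0$ such that $\sigma(\Delta F(x))\ge c\|x-x^0\|^2$ for all $x\in Q$ near $x^0$. In particular, $x^0$ is a point of local strong $\prec$-minimum of $F$ on $Q$.*

**Proof.** If no such $c$ exists, there are $x_n\to x^0$ in $Q$ for which $v_n:=\Delta F(x_n)$ and $t_n:=\|x_n-x^0\|$ satisfy $\sigma(v_n)<t_n^2/n$. In particular, $t_n>0$. Along a subsequence, $(x_n-x^0)/t_n$ converges to a unit vector $h\in T(x^0\,|\,Q)$. Then $v_n/t_n\to y:=F'(x^0)h$, so $\sigma(y)\le0$ and, by hypothesis, $\sigma(y)=0$.

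Write $x_n=x^0+t_nh+\frac12t_n^2w_n$, so that $t_nw_n\to0$. By regularity, there are $u_n\in Q^2(x^0,h)$ with $u_n-w_n\to0$. Put $a_n:=F'(x^0)u_n+F''(x^0)[h,h]$. Formula (3) gives
$$v_n=t_ny+\tfrac12t_n^2(a_n-r_n),\qquad r_n\to0.$$
For every $y^*\in\partial\sigma(y)$, it follows that
$$y^*(a_n)=2t_n^{-2}y^*(v_n)+y^*(r_n)\le 2/n+\sigma(r_n).$$
The right-hand side does not depend on $y^*$ and tends to zero, which contradicts (6). $\square$

Two details of the formulation deserve mention. First, [1] does not explicitly exclude $h=0$ from (6). The exclusion is necessary, since for $h=0$ the vector $w=0$ violates (6). Second, the set $Q^2(x^0,h)$ is defined in [1] without the factor $\frac12$ in (2). The proof uses this set only through Definition 1 and inequality (6), so it is valid under either normalization.

## REFERENCES

1. V. I. Bakhtin and V. V. Gorokhovik, "Optimality conditions of first and second order in vector optimization problems on metric spaces," Proc. Steklov Inst. Math., Suppl. 2 (2010); Russian original: Trudy Inst. Mat. Mekh. UrO RAN **15** (4), 32 (2009).
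2. J. F. Bonnans, R. Cominetti, and A. Shapiro, SIAM J. Optim. **9** (2), 466 (1999).
3. A. Cambini, L. Martein, and M. Vlach, Math. Japon. **49** (3), 451 (1999).
4. V. V. Gorokhovik, Tr. Inst. Mat. Nats. Akad. Nauk Belarusi **14** (2), 35 (2006).
5. V. V. Gorokhovik, "High order tangent vectors to sets with applications to constrained optimization problems," arXiv:2208.05235 (2022).
6. A. Göpfert, H. Riahi, Chr. Tammer, and C. Zălinescu, *Variational Methods in Partially Ordered Spaces* (Springer-Verlag, New York, 2003).
7. B. Jiménez and V. Novo, Appl. Math. Optim. **49** (2), 123 (2004).
8. W. Ouyang, J. J. Ye, and B. Zhang, "New second-order optimality conditions for directional optimality of a general set-constrained optimization problem," arXiv:2404.17696 (2024).
9. J. P. Penot, SIAM J. Control Optim. **37** (1), 303 (1999).
10. A. Shapiro, Optimization **58** (2), 133 (2009).
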